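# Blind Community Detection from a Rank-one Excitation: Sample Complexity of Pricing Experiments with Corner Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie detect $K$ communities among $N$ nodes from the outputs of a graph filter whose excitation has rank at least $K$. One of their models is a consumers' game priced so that every agent buys. We show that this linear regime requires rank $\Omega(N)$ in the worst case. If agents may buy nothing, rank one suffices: the demand curves under one common discount determine the filter whenever the agents start buying at distinct discounts.

We then quantify the cost under Gaussian noise of variance $\sigma^2$, for network effects bounded away from instability. If the agents start buying at discounts $\Omega(1/N)$ apart and the filter has spectral gap $\delta$, then $O(N+\sigma^2N^4/\delta^2)$ samples match spectral clustering on the true graph to any fixed accuracy. In the worst case, $\Omega(\sigma^2N^4/\delta^2)$ samples are necessary. For block models of logarithmic degree with independent list prices of bounded density, $O(\log^2N+\sigma^2\log^{10}N)$ samples recover all but any fixed fraction of the edges and labels. With bounded discounts, $\Omega(\sigma^2\log^{10}N)$ samples are necessary for the edges.

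## 1 Introduction

A basic inverse problem in graph signal processing is to learn about a graph from signals recorded at its nodes. *Blind community detection* asks only for the communities. Wai et al. [1] showed that this is possible when a low-pass graph filter is driven by excitations of rank $R\ll N$. Their Theorem 1 requires $R\ge K$. Its error bound has a term, governed by the low-pass coefficient and the alignment of the excitation, that does not decrease with the sample size $L$.

Later works obtained statistical guarantees for block models under linear dynamics [2, 3]. In the consumers' game of [4], Ata, Belloni and Candogan [5] estimate approximately sparse price responses from logarithmically many samples. They use variation in individual prices and assume, like [1], that everybody buys.

Nonlinearity is known to help in other settings. Vizuete and Hendrickx [6] show that it reduces the number of nodes to be measured in a known acyclic network with every node excited. Biswas and Fitzgerald [7] describe the threshold-linear networks consistent with given steady states. Xing and Johansson [8] learn communities from equilibria of nonlinear opinion dynamics.

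This paper asks how far the rank requirement and the residual error of [1] can be reduced in its pricing model. We keep the game but drop the assumption that everybody buys. The seller varies one common discount and records it, as in the boosted method of [1]. Our results are the following.

1. In the linear regime, every fixed excitation of rank $o(N)$ fails on some graph with two clear communities (Proposition 1).
2. Outside that regime, the filter is a normalized covariance of the kinks of the demand curves. It is therefore identified when the kinks occur at distinct discounts (Theorem 1).
3. For well-separated kinks, a fixed noise level and a fixed spectral gap, the worst-case sample complexity of community detection is of order $N^4$. The upper bound holds for every $K$ and has no residual error (Theorems 2 and 3).
4. On the logarithmic-degree block models simulated in [1], with independent random list prices and a fixed noise level, $O(\log^{10}N)$ samples recover most edges and labels. For the edges, under bounded discounts, this order is optimal (Theorem 4).

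To our knowledge, these are the first sample complexity bounds for this game under a rank-one excitation. Several ingredients are classical. Monotone piecewise linear solution paths are standard for parametric complementarity problems [9]. Reading weights from kinks is the principle of ReLU network extraction [10, 11], where the whole input space can be queried. Our edge test is related to count-min sketching [12], and our last lower bound uses the covering method of Yang and Barron [13].

Sections 2 and 3 set up the problem and derive the kink formula. Section 4 treats general graphs and Section 5 treats sparse block models. The longer proofs are in the appendices.

**Notation.** We write $x(j)$ or $x_j$ for an entry of a vector and $x_+$ for its positive part. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum row sum norms. The symbols $\le$ and $\circ$ act entrywise. Between matrices, $\preceq$ is the semidefinite order. The $i$th largest eigenvalue is $\beta_i(\cdot)$.

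## 2 Preliminaries

### 2.1 The Graph Filter

Let $A$ be a symmetric nonnegative adjacency matrix with zero diagonal. For a parameter $b>0$, put
$$W=A/b,\qquad H=(I-W)^{-1}=\sum_{r\ge0}W^r .$$
We assume throughout that $\|W\|_\infty\le\rho<1$, and write $\kappa=1/(1-\rho)$. Thus $H\ge0$, $H\mathbf 1\le\kappa\mathbf 1$ and $\|H\|\le\kappa$.

Let $V_K$ contain the top $K$ eigenvectors of $H$, and let $\delta=\beta_K(H)-\beta_{K+1}(H)$. For a regular graph, as in [1, Section 3.2], $V_K$ consists of the lowest Laplacian eigenvectors. The low-pass coefficient $\eta$ of [1] then satisfies $\delta=(1-\eta)\beta_K(H)\ge(1-\eta)/2$. We do not require regularity.

### 2.2 Measuring Community Detection

Let $F(\mathcal C)$ be the $K$-means cost of a partition $\mathcal C$ on the rows of $V_K$, and let $F^\star$ be its minimum. *Spectral clustering on* $\widehat H$ returns a $(1+\epsilon)$-optimal $K$-means partition $\widehat{\mathcal C}$ of the rows of its top-$K$ eigenvector matrix. The following lemma combines [1, Appendix A] with a curvature inequality from [14].

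**Lemma 1.** *Let $H$ be any symmetric matrix with $\delta>0$. Let $\widehat H=H-Z+E$, with $Z\succeq0$ and $E$ symmetric. Then*
$$\sqrt{F(\widehat{\mathcal C})}\le\sqrt{(1+\epsilon)F^\star}+(2+\epsilon)\left(\sqrt{\frac{2\operatorname{tr}(V_K^\top ZV_K)}{\delta}}+\frac{2\sqrt{2K}\,\|E\|}{\delta}\right).$$

*Proof.* Let $\Pi,\widehat\Pi$ be the top-$K$ projectors and $x=\|\Pi-\widehat\Pi\|_F$. Expanding in an eigenbasis of $H$ gives
$$\langle H,\Pi-\widehat\Pi\rangle\ge\delta(K-\langle\Pi,\widehat\Pi\rangle)=\delta x^2/2.$$
Also $\langle\widehat H,\Pi-\widehat\Pi\rangle\le0$. Hence $\delta x^2/2\le\langle Z,\Pi\rangle+\sqrt{2K}\|E\|x$, so $x$ is at most the large parenthesis above.

If $X$ is the normalized indicator matrix of $\mathcal C$, then $\sqrt{F(\mathcal C)}=\|(I-XX^\top)\Pi\|_F$, which is $1$-Lipschitz in $\Pi$. Apply this to $\widehat{\mathcal C}$ and to a minimizer of $F$. ∎

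Suppose that $V_K$ spans the indicators of $K$ equal communities. If cluster $c$ has $n_c$ nodes, of which $n_{ca}$ are in community $a$, then
$$F(\mathcal C)=\frac KN\sum_c\Big(n_c-\sum_a\frac{n_{ca}^2}{n_c}\Big)\ge\frac KN\sum_c\big(n_c-\max_an_{ca}\big).\tag{1}$$
If $F(\mathcal C)<1$, every community is therefore the plurality of some cluster, and the misclassified fraction is at most $F(\mathcal C)/K$.

## 3 Graph Signal Model

In the game of [1, 4], agent $i$ faces a price $p_i$ and chooses $y_i\ge0$ to maximize
$$ay_i-\tfrac b2y_i^2+y_i\sum_jA_{ij}y_j-p_iy_i.$$
With $x=(a\mathbf 1-p)/b$, the equilibrium is the unique solution of $y=(x+Wy)_+$. A rank-$R$ experiment has $x=Bz-q$, where $B\in\mathbb R^{N\times R}$ and $z\in\mathbb R^R$. We call the fixed vector $q$ the normalized *list prices*. It can equally represent differences in the agents' valuations.

### 3.1 Interior Equilibria

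The assumption $p_i<a$ in [1] gives $x>0$ and hence $y=Hx$. The following obstruction holds even with known $B$ and $q$ and without noise.

**Proposition 1.** *Let $N$ be even and fix $B,q$. There are $v,v'\in[-1,1]^N$, equal on the first half of the nodes and opposite on the second, with at most $2(R+2)$ entries different from $\pm1$, such that the graphs*
$$W_{ij}=\frac{1+v_iv_j}{4N},\qquad W'_{ij}=\frac{1+v'_iv'_j}{4N}\qquad(i\ne j)$$
*satisfy $H(Bz-q)=H'(Bz-q)$ for all $z$. On each half, the numbers of entries $+1$ and $-1$ differ by at most $R+2$.*

*Proof.* On each half, take an extreme point of the set of vectors in $[-1,1]^{N/2}$ orthogonal to the restrictions of $\mathbf 1$, $q$ and the columns of $B$. It has at most $R+2$ entries different from $\pm1$, and its entries sum to zero. Concatenate the two vectors to obtain $u$.

The map $s\mapsto(4N+2)s/(4N+1+s^2)$ is an odd increasing bijection of $[-1,1]$. Let $v_i$ be the preimage of $u_i$, and put $D=\operatorname{Diag}(1+(1+v_i^2)/(4N))$. Then $D^{-1}v$ is proportional to $u$, and
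$$I-W=M_0-\frac{vv^\top}{4N},\qquad M_0=D-\frac{\mathbf 1\mathbf 1^\top}{4N}.$$
For $x=Bz-q$, the vector $M_0^{-1}x$ lies in the span of $D^{-1}x$ and $D^{-1}\mathbf 1$, so it is orthogonal to $v$. Thus $Hx=M_0^{-1}x$. The same argument applies to $v'$, with the same $M_0$. ∎

For $R=o(N)$, each graph is a union of two cliques apart from $o(N)$ nodes, and the two partitions cross evenly. Any method has expected error rate at least $1/4-o(1)$ on one of them.

### 3.2 Corner Equilibria

From now on $B=\mathbf 1$, and $q\in[0,1]^N$ is unknown. The seller chooses scalar discounts $z^1,\dots,z^L$ and observes
$$y^\ell=y(z^\ell)+w^\ell,\qquad y(z)=\big(z\mathbf 1-q+Wy(z)\big)_+ ,\tag{2}$$
where the $w^\ell\sim\mathcal N(0,\sigma^2I)$ are independent and $\sigma>0$ is known.

The *entry point* of agent $k$ is $t_k=\inf\{z:y_k(z)>0\}$. We write $j\prec k$ if $j$ enters before $k$, with ties broken arbitrarily.

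**Theorem 1.** *All entry points lie in $[0,1]$. There are vectors $g_k\ge0$, with $\gamma_k=\mathbf 1^\top g_k$, such that*
$$y(z)=\sum_{k=1}^Ng_k\,(z-t_k)_+,\qquad H=\sum_{k=1}^N\frac{g_kg_k^\top}{\gamma_k}.\tag{3}$$
*They satisfy*
$$g_k(k)\ge1,\qquad g_k\le\kappa He_k,\qquad\sum_kg_k\le\kappa\mathbf 1.\tag{4}$$
*For $j\prec k$, they also satisfy*
$$g_j(k)=0,\qquad g_l(j)\ge W_{jk}\,g_l(k)\quad\text{for every }l.\tag{5}$$
*In particular, if the entry points are distinct, the curve $y(\cdot)$ determines $H$ and $W$.*

Each entry adds a rank-one term to the filter of the active subgraph, and the jump in slope reveals that term. The network makes the entry points dependent, but random list prices still keep them distinct almost surely.

**Assumption 1.** The $q_k$ are independent of each other and of the graph, with densities on $[0,1]$ bounded by $\mu$.

**Lemma 2.** *Under Assumption 1, for every fixed graph and node set $S$, the vector $(t_k)_{k\in S}$ has a density bounded by $(\mu\kappa)^{|S|}$.*

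Theorem 1 and Lemma 2 are proved in Appendix A.

### 3.3 The Price Sweep

Both of our algorithms use the same design. Let $h=1/m$. Apply each discount $ih$, for $i=-1,\dots,m+1$, exactly $n$ times, so that $L=(m+3)n$. From the averages $\bar y_i$, form
$$\hat d_i=(\bar y_{i+1}-2\bar y_i+\bar y_{i-1})/h,\qquad i=0,\dots,m.$$
By (3), $\hat d_i=d_i+\xi_i$, where $\xi_i$ is noise and
$$d_i=\sum_k\Lambda_{ik}g_k,\qquad\Lambda_{ik}=\big(1-|t_k-ih|/h\big)_+,\qquad\sum_i\Lambda_{ik}=1.\tag{6}$$
Only entry points in the *window* $J_i=(ih-h,ih+h)$ contribute to $d_i$. Each point lies in at most two windows.

The second-difference operator has norm at most $4$. Hence $\Xi=[\xi_0,\dots,\xi_m]$ has independent centered Gaussian rows with covariance at most $\nu^2I$, where $\nu=4\sigma m/\sqrt n$.

A standard Gaussian $N\times N'$ matrix has norm above $\sqrt N+\sqrt{N'}+u$ with probability at most $e^{-u^2/2}$ [15]. For $m\ge N$, this gives
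$$\Pr\big(\|\Xi\|>4\nu\sqrt m\big)\le e^{-m/2}.\tag{7}$$

## 4 Blind Community Detection on General Graphs

We replace the sample covariance used in [1] by an empirical version of (3). The first variant below isolates each kink and obtains $\gamma_k$ from the constraint $W_{kk}=0$. The second tolerates kinks that share a window.

**Algorithm 1.**

1. Run the price sweep.
2. Form $\widehat H$ in one of two ways.
   - **(a)** Let $i_k$ be the first $i$ with $\hat d_i(k)\ge1/4$. Set $\hat g_k=\sum_{|i-i_k|\le1}\hat d_i$ and $\widehat G=[\hat g_1,\dots,\hat g_N]$. Solve $(\widehat G^{-1}\circ\widehat G^{-1})^\top\hat\gamma=\mathbf 1$, and put $\widehat H=\widehat G\operatorname{Diag}(\hat\gamma)^{-1}\widehat G^\top$.
   - **(b)** With $\tau=4\nu\sqrt{m+N\log m}$, put $\widehat H=\sum_i\hat d_i\hat d_i^\top/\big((\mathbf 1^\top\hat d_i)_++2\tau\big)$.
3. Apply spectral clustering to $\widehat H$. If an earlier step is undefined, return any partition.

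### 4.1 Performance Analysis

**Theorem 2.** *Let $\delta>0$ and $\theta\in(0,1]$. For suitable $m,n$, Algorithm 1 returns a partition with*
$$\sqrt{F(\widehat{\mathcal C})}\le\sqrt{(1+\epsilon)F^\star}+(2+\epsilon)\,\theta\sqrt K\tag{8}$$
*in each of the following cases.*

*(a) The entry points are at least $\zeta/N$ apart, where $\zeta\in(0,1]$. Variant (a) succeeds with probability at least $1-e^{-2N}$ using*
$$L\le C(\rho,\zeta)\Big(N+\frac{\sigma^2N^4}{\theta^2\delta^2}\Big).$$

*(b) Assumption 1 holds. Variant (b) succeeds with probability at least $0.99$ using*
$$L\le C(\rho,\mu,\theta,\delta)\,(N+\sigma^2N^4\log N).$$

The proof is in Appendix B. Inequality (8) has the form of [1, Theorem 1]. Here $R=1$ for every $K$, and $\theta$ can be made arbitrarily small for any $\eta<1$.

### 4.2 A Matching Lower Bound

Let $N$ be divisible by $4$, let $\lambda\in(0,1]$, and set $q_k=k/N$. Divide the nodes into consecutive blocks of four. Give each block the labels $\pm(1,-1,-1,1)$, with independent uniform signs, and call the resulting vector $v$. Define
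$$W_{jk}=\frac{1+\lambda v_jv_k}{4N}\qquad(j\ne k).\tag{9}$$

**Theorem 3.** *Every graph (9) is regular, with $\|W\|_\infty\le1/4$. Its top two eigenvectors span $\mathbf 1$ and $v$, its gap at $K=2$ satisfies $\lambda/6\le\delta\le\lambda/3$, and its entry points are at least $1/(2N)$ apart.*

*Every method using $L$ samples of (2) has expected misclassification rate*
$$P_e\ge\frac12-\frac{\lambda\sqrt L}{3\sigma N^2}-\frac2{\sqrt N}.$$
*This holds even if the method knows $q$ and $\lambda$ and chooses arbitrary real discounts adaptively.*

The proof is in Appendix C. With $o(\sigma^2N^4/\delta^2)$ samples, no method asymptotically beats guessing on this family. By Theorem 2(a) and (1), $O(N+\sigma^2N^4/\delta^2)$ samples achieve any fixed positive error rate. For fixed $\sigma$, the two bounds agree up to constants.

## 5 Blind Community Detection on Sparse Block Models

Algorithm 1 uses at least $N$ windows. On a sparse graph, far fewer suffice, although many agents then enter in each window. Most of the curvature of $y_k$ comes from agents near $k$, so the windows where it is large form a signature of $k$. By (5), every earlier neighbor of $k$ carries an attenuated copy of that signature.

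Consider a stochastic block model with a fixed number $K$ of equal communities. The edge probabilities within and between communities are
$$p_{\rm in}=\alpha_1\log N/N,\qquad p_{\rm out}=\alpha_2\log N/N,$$
for fixed $\alpha_1>\alpha_2>0$. Let $\mathcal E$ be the edge set. As in the experiments of [1], take $b=2\|A\mathbf 1\|_\infty$, with $b=2$ for the empty graph. Thus $\kappa=2$. We assume that $b$ is known.

**Algorithm 2.**

1. Run the price sweep and set $I_k=\{i:\hat d_i(k)\ge1/(4b)\}$.
2. For each $k$ with $|I_k|\ge s$ and each $j\ne k$, add $\{j,k\}$ to $\widehat{\mathcal E}$ if $\hat d_i(j)\ge1/(10b^2)$ for at least half of the $i\in I_k$.
3. Apply spectral clustering, with $\epsilon=1$, to the adjacency matrix $\widehat A$ of $\widehat{\mathcal E}$.

### 5.1 Performance Analysis

**Theorem 4.** *Consider this block model under Assumption 1, and fix $\varepsilon\in(0,1)$. There are positive constants $\theta,C_1,C_2,c$, depending only on $K,\alpha_1,\alpha_2,\mu,\varepsilon$, for which the following hold as $N\to\infty$.*

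*(i) Run Algorithm 2 with $s=\lceil\theta b\rceil$, $m=\lceil C_1b^2\rceil$ and $n=\lceil C_2\sigma^2b^8\rceil$. With probability $1-o(1)$, it uses*
$$L=O(\log^2N+\sigma^2\log^{10}N)$$
*samples, returns $\widehat{\mathcal E}\subseteq\mathcal E$ with $|\widehat{\mathcal E}|\ge(1-\varepsilon)|\mathcal E|$, and misclassifies at most $\varepsilon N$ nodes.*

*(ii) If $L\le c\,\sigma^2\log^{10}N$, every method with discounts in $[-1,2]$ satisfies*
$$\Pr\Big(|\widehat{\mathcal E}\cap\mathcal E|\ge\varepsilon\max\{|\mathcal E|,|\widehat{\mathcal E}|\}\Big)\to0.$$
*This holds even if the method is adaptive and knows $q$, $b$ and the communities.*

The proof is in Appendix D. The exponent has a short explanation. Naming the neighbors of a node takes order $\log^2N$ bits. A bounded, Lipschitz, convex curve observed $L$ times conveys at most order $(L/\sigma^2)^{1/5}$ bits. Part (i) shows that the demand curves of the game attain this rate.

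## 6 Conclusions

In the pricing model of [1], both the condition $R\ge K$ and the residual error can be removed by allowing agents not to buy. With one common discount and fixed noise, well-separated entry points lead to a worst-case cost of order $N^4/\delta^2$. On logarithmic-degree block models with independent list prices and bounded discounts, most edges cost order $\log^{10}N$ samples, and the communities cost no more.

Two questions remain open. The labels in Theorem 3 are arranged according to the list prices, so the exponent under Assumption 1 may be smaller than four. Also, Theorem 4(ii) concerns edges, and the communities alone may require fewer samples.

## Appendix A: Proofs of Theorem 1 and Lemma 2

**Proof of Theorem 1.** The map $y\mapsto(z\mathbf 1-q+Wy)_+$ is monotone in $(y,z)$ and is a $\rho$-contraction in the maximum norm. Hence each $y_k$ is nondecreasing and $\kappa$-Lipschitz. The function
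$$\phi_k(z)=z-q_k+(Wy(z))_k$$
has difference quotients in $[1,\kappa]$, since $1+\rho\kappa=\kappa$. Its unique zero is $t_k$. As $y(0)=0$, we have $0\le t_k\le q_k\le1$.

For a node set $S$, let $H_S$ be $(I-W_{SS})^{-1}$ padded with zeros. The Neumann series gives $0\le H_S\le H$. On an interval where the active set is $S$, we have $y(z)=H_S(z\mathbf 1-q)$.

Let $S_k$ consist of $k$ and its predecessors, and put $u_k=H_{S_k}e_k$. The block inversion formula gives
$$Z_k:=H_{S_k}-H_{S_k\setminus\{k\}}=\frac{u_ku_k^\top}{u_k(k)},\qquad u_k(k)\ge1.\tag{10}$$
Define
$$g_k=Z_k\mathbf 1=\frac{\mathbf 1^\top u_k}{u_k(k)}\,u_k.$$
Both sides of the first identity in (3) are continuous and vanish at zero. By telescoping, they have the same slope away from the entry points, so they are equal. Moreover, $Z_k=g_kg_k^\top/\gamma_k$ and $\sum_kZ_k=H$, which is the second identity.

The bounds (4) follow from $u_k\le He_k$, from $1\le\mathbf 1^\top u_k/u_k(k)\le\kappa$, and from $\sum_kg_k=H\mathbf 1$.

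The vector $g_l$ is supported on $S_l$. This gives the first part of (5), and the second part when $l\prec k$. For all other $l$, we have $j\in S_l\setminus\{l\}$. Then $u_l(j)=\sum_iW_{ji}u_l(i)\ge W_{jk}u_l(k)$, which completes (5).

If the entry points are distinct, $g_k$ is the jump of $y'$ at $t_k$, so (3) determines $H$. ∎

**Proof of Lemma 2.** Condition on the list prices outside $S$, and fix an ordering $k_1,\dots,k_r$ of $S$. Let $y^{(a)}$ be the equilibrium with $k_a,\dots,k_r$ deleted, padded with zeros. Define $s_a$ by
$$s_a+\big(Wy^{(a)}(s_a)\big)_{k_a}=q_{k_a}.$$
As a function of $s_a$, the left side has difference quotients in $[1,\kappa]$ and does not depend on $q_{k_a},\dots,q_{k_r}$. Given $q_{k_1},\dots,q_{k_{a-1}}$, the variable $s_a$ therefore has density at most $\mu\kappa$. So $(s_1,\dots,s_r)$ has density at most $(\mu\kappa)^r$.

Suppose $t_{k_1}\le\dots\le t_{k_r}$. At discount $t_{k_a}$, the agents $k_a,\dots,k_r$ buy nothing. By uniqueness, $y(t_{k_a})=y^{(a)}(t_{k_a})$, and hence $t_{k_a}=s_a$.

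Let $U\subseteq\mathbb R^S$ be a Borel set, and let $O$ be the cone of vectors with this ordering. It follows that
$$\Pr\big((t_k)_{k\in S}\in U\cap O\big)\le(\mu\kappa)^r\operatorname{vol}(U\cap O).$$
The cones cover $\mathbb R^S$ and overlap in null sets. Summing over the orderings proves the lemma. ∎

## Appendix B: Proof of Theorem 2

### B.1 Separated Entry Points

Take $m=\lceil4N/\zeta\rceil$, so that entry points are at least $4h$ apart. In this subsection, $C$ depends only on $\rho$. We show that
$$\|\widehat H-H\|\le C\|\Xi\|\tag{11}$$
whenever $\|\Xi\|$ is below a sufficiently small constant depending on $\rho$.

*Locating the kinks.* Every noise entry is smaller than $1/4$ in absolute value, so $d_{i_k}(k)>0$. By (5), this gives $t_k<(i_k+1)h$. The grid point nearest to $t_k$ has $d_i(k)\ge1/2$, so $i_kh\le t_k+h/2$. Thus $|t_k-i_kh|<h$.

The windows summed in $\hat g_k$ therefore include all windows containing $t_k$, and they contain no other entry point. Different agents use disjoint sets of indices. With $G=[g_1,\dots,g_N]$, we obtain $\|\widehat G-G\|\le\sqrt3\,\|\Xi\|$.

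*Stability of the normalization.* Number the agents in order of entry, so that $G$ is upper triangular. By (4), its row sums are at most $\kappa$ and its column sums satisfy $1\le\gamma_k\le\kappa^2$. Hence $\|G\|^2\le\kappa^3$. Put $X=G^{-1}$. From (3),
$$I-W=X^\top\operatorname{Diag}(\gamma)X,\qquad X=\operatorname{Diag}(\gamma)^{-1}G^\top(I-W).$$
The diagonal of the first identity reads $Q\gamma=\mathbf 1$, where $Q=(X\circ X)^\top$. The second gives $\|X\|\le C$, and $X_{kj}=-(Wg_k)_j/\gamma_k\le0$ for $j>k$.

Let $D$ be the diagonal part of $G$. We can thus write $X=D^{-1}(I-T)$, with $T\ge0$ strictly upper triangular. Then $G=\sum_rT^rD$, and
$$\big|(X\circ X)^{-1}\big|=\Big|\sum_r(-T\circ T)^rD^2\Big|\le G\circ G.$$
The inequality holds because a sum of squares of nonnegative path weights is at most the square of their sum. Consequently $\|Q^{-1}\|_\infty\le\|G\|^2\le\kappa^3$.

Let $\widehat X=\widehat G^{-1}$ and $\widehat Q=(\widehat X\circ\widehat X)^\top$. Then $\|\widehat X-X\|\le C\|\Xi\|$. By Cauchy–Schwarz,
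$$\|\widehat Q-Q\|_\infty\le\|\widehat X-X\|\,\|\widehat X+X\|\le C\|\Xi\|.$$
Hence $\|\hat\gamma-\gamma\|_\infty\le C\|\Xi\|$. Since $\gamma_k\ge1$, (11) follows.

Finally, take $n=\lceil C'\sigma^2m^3/(\theta\delta)^2\rceil$, with $C'=C'(\rho)$ large. By (7), $\|\Xi\|\le16\theta\delta/\sqrt{C'}$ with probability at least $1-e^{-2N}$. Since $\theta\delta\le\kappa$, (11) applies. Lemma 1 with $Z=0$ gives (8).

### B.2 Independent List Prices

Let $m\ge N$. Put $s_i=\mathbf 1^\top d_i$, and let $P$ have columns $d_i/s_i$, taken as zero when $s_i=0$. Define $\overline H=P\operatorname{Diag}(s)P^\top$.

*Noise.* The column sums of $P$ are at most one. Since $s_i\ge\Lambda_{ik}\gamma_k\ge\Lambda_{ik}$, its $j$th row sum is at most $2\sum_kg_k(j)\le2\kappa$. Thus $\|P\|^2\le2\kappa$.

By (7) and the Gaussian tail bound, we have $\|\Xi\|\le\tau$ and $\max_i|\mathbf 1^\top\xi_i|\le\tau$, except with probability $e^{-m/2}+2(m+1)m^{-8}$. On this event, the denominators $\hat s_i$ of variant (b) lie in $[s_i+\tau,s_i+3\tau]$. With entrywise division,
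$$\widehat H-\overline H=P\operatorname{Diag}\Big(\frac{s^2}{\hat s}-s\Big)P^\top+P\operatorname{Diag}\Big(\frac s{\hat s}\Big)\Xi^\top+\Xi\operatorname{Diag}\Big(\frac s{\hat s}\Big)P^\top+\Xi\operatorname{Diag}\Big(\frac1{\hat s}\Big)\Xi^\top .$$
Its norm is at most $6\kappa\tau+2\sqrt{2\kappa}\,\tau+\tau\le10\kappa\tau$.

*Collisions.* Cauchy–Schwarz gives $d_id_i^\top/s_i\preceq\sum_k\Lambda_{ik}Z_k$, with equality when $J_i$ contains the entry point of exactly one agent. Call $k$ *crowded* if $|t_k-t_l|<2h$ for some $l\ne k$. Summing over windows gives
$$0\preceq Z:=H-\overline H\preceq\sum_{k\text{ crowded}}Z_k.$$

By Lemma 2, each agent is crowded with probability at most $4\mu^2\kappa^2N/m$. For a unit vector $v$, (10) gives the deterministic bound $v^\top Z_kv\le(H|v|)_k^2$. These bounds sum over $k$ to at most $\kappa^2$. Therefore
$$\mathbb E\operatorname{tr}(V_K^\top ZV_K)\le4\mu^2\kappa^4KN/m.$$

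Take $m=\lceil C(\rho,\mu)N/(\delta\theta^2)\rceil$ with a large constant. By Markov's inequality, the trace is at most $\delta\theta^2K/8$ with probability at least $0.995$. The noise event also has probability at least $0.995$.

Take the least $n$ for which $\tau\le\theta\delta/(60\kappa)$. Lemma 1 then gives (8). Since $\tau^2=256\sigma^2m^2(m+N\log m)/n$, the bound on $L$ follows. ∎

## Appendix C: Proof of Theorem 3

Put $\omega=(1+\lambda)/(4N)\le1/8$, and write
$$W=W^\circ+\frac{\lambda vv^\top}{4N},\qquad W^\circ=\frac{\mathbf 1\mathbf 1^\top}{4N}-\omega I.$$
Since $v\perp\mathbf 1$, the eigenvalues of $W$ are $1/4-\omega$ on $\mathbf 1$, $\lambda/4-\omega$ on $v$, and $-\omega$ on their orthogonal complement. This proves the claims about regularity and eigenvectors. It also gives
$$\delta=\frac{\lambda/4}{(1+\omega)(1+\omega-\lambda/4)}\in[\lambda/6,\lambda/3].$$

*A reference curve.* As $\|W^\circ\|\le1/4$, equation (2) with $W^\circ$ has a unique solution $y^\circ(z)$. It does not depend on $v$. With $r=z+\mathbf 1^\top y^\circ/(4N)$, it satisfies
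$$y_k^\circ=(r-k/N)_+/(1+\omega).$$

The pattern $(1,-1,-1,1)$ annihilates affine functions of $k$. So at most one block contributes to $v^\top y^\circ$, namely the block whose list prices straddle $r$. Its contribution is at most $1/N$ in absolute value. Since the positive part is a contraction,
$$\|y-y^\circ\|\le\|W\|\,\|y-y^\circ\|+\frac{\lambda\sqrt N}{4N}\,|v^\top y^\circ|.$$
Hence
$$\|y(z)-y^\circ(z)\|\le\frac{\lambda}{3N^{3/2}}\qquad\text{for all }z\in\mathbb R.\tag{12}$$

*Separation.* By (12), $|v^\top y|\le4/(3N)$. Let $k\ne l$ with $t_k\le t_l$. At discount $t_k$, we have $y_k=y_l=0$ and $\phi_k=0$. Therefore
$$|\phi_l(t_k)|\ge|q_k-q_l|-\frac{\lambda|v^\top y|}{2N}\ge\frac5{6N}.$$
As $\phi_l$ is $4/3$-Lipschitz, $t_l-t_k\ge1/(2N)$.

*Information.* Let $\mathbb P$ be the joint law of $v$ and the experiment. Let $\mathbb P^\circ$ be the corresponding law when the responses are generated from $y^\circ$. By (12) and the chain rule, which covers adaptive designs,
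$$\mathcal D:=\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le\frac{L\lambda^2}{18\sigma^2N^3}.$$

Let $\hat v\in\{\pm1\}^N$ be the output. Under $\mathbb P^\circ$, it is independent of $v$. Given $\hat v$, the product $\hat v^\top v$ is then a sum of $N/4$ independent signs with coefficients bounded by $4$. Thus $\mathbb E^\circ e^{u|\hat v^\top v|}\le2e^{2Nu^2}$ for $u>0$.

The variational inequality for relative entropy gives
$$u\,\mathbb E|\hat v^\top v|\le\mathcal D+\log2+2Nu^2.$$
Optimizing over $u$ yields $\mathbb E|\hat v^\top v|\le\sqrt{8N(\mathcal D+\log2)}$. Substituting into $P_e=\frac12-\frac1{2N}\mathbb E|\hat v^\top v|$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

### D.1 Properties of the Graph

Constants in this subsection depend only on $K,\alpha_1,\alpha_2$. With probability $1-o(1)$:

- **(G1)** $b=\Theta(\log N)$ and $|\mathcal E|\ge E_0:=\lfloor\alpha_2N\log N/4\rfloor$.
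- **(G2)** Every ball of radius three induces a graph with at most one cycle.
- **(G3)** $\|A-\mathbb EA\|=O(\sqrt{\log N})$.

Property (G1) follows from Chernoff bounds. For (G2), two non-tree edges and their breadth-first paths to the center would form a subgraph with $u\le13$ vertices and $u+1$ edges. The expected number of such subgraphs is $O(\log^{14}N/N)$.

Property (G3) follows from [16, Theorem 5.2]. For independent edges with probabilities at most $d/N$, where $d\ge c_0\log N$, that theorem gives $\|A-\mathbb EA\|\le C(c_0)\sqrt d$ with probability at least $1-1/N$.

Write $\mathcal N_k$ for the set consisting of $k$ and its neighbors, so that $|\mathcal N_k|\le b$.

**Lemma 3.** *Assume (G2). If $\operatorname{dist}(j,l)\ge r$ with $r\in\{2,3\}$, then $H_{jl}\le4(2/b)^r$. If $j\notin\mathcal N_k$, at most three nodes of $\mathcal N_k$ are within distance two of $j$.*

*Proof.* The entry $H_{jl}$ is the sum of $b^{-\text{length}}$ over all walks from $j$ to $l$. Split such a walk at its first vertex $u$ at distance $r$ from $j$.

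The initial part is a simple path in the ball, with a closed walk inserted at each vertex before $u$. There are at most two such paths to $u$, each of length at least $r$. The closed walks at any vertex have total weight at most $\kappa=2$. So the initial parts ending at $u$ have total weight at most $2(2/b)^r$. The first claim follows from $\sum_uH_{ul}\le2$.

For the second claim, we may assume that $k$ has depth two or three in a breadth-first tree from $j$. A neighbor of $k$ of depth at most two is either its parent or is joined to it by the only non-tree edge of the ball. Counting $k$ itself gives at most three nodes. ∎

### D.2 Proof of Part (i)

Fix a graph satisfying (G1)–(G3). We choose $\theta<1/2$ small, then $C_1\ge4\mu$ large, and then $C_2$ large.

Put $p=4\mu h$, so that $(m+1)p\le8\mu$ and $pb^2\le4\mu/C_1\le1$. For distinct nodes $l_1,\dots,l_r$ and any windows, Lemma 2 gives
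$$\Pr(t_{l_a}\in J_{i_a}\text{ for all }a)\le p^r.\tag{13}$$
Also $\nu\le\nu_0/b^2$, where $\nu_0\le1$ can be made arbitrarily small by increasing $C_2$.

**Step 1: Noise.** With probability at least $1-2N(m+1)e^{-b^2/800}=1-o(1)$, every noise entry is at most $1/(20b)$ in absolute value. Then
$$d_i(k)\ge\frac1{2b}\ \Longrightarrow\ i\in I_k\ \Longrightarrow\ d_i(k)\ge\frac1{5b}.\tag{14}$$

For $j\ne k$, row $j$ of $\Xi$ is independent of $I_k$. Its covariance bound gives
$$\mathbb E\Big[\exp\Big(\sum_{i\in I_k}\frac{\xi_i(j)^2}{4\nu^2}\Big)\,\Big|\,I_k\Big]\le2^{|I_k|/2}.$$
Suppose $|I_k|\ge s$. The conditional probability that $|\xi_i(j)|\ge1/(20b^2)$ on at least a quarter of $I_k$ is at most
$$\big(\sqrt2\,e^{-1/(6400\nu_0^2)}\big)^{|I_k|}\le N^{-3},$$
for $\nu_0$ small enough. We may therefore assume that this happens for no pair $(j,k)$.

**Step 2: Earlier neighbors are found.** Suppose $|I_k|\ge s$, and let $j\prec k$ be adjacent to $k$. By (5) and (14), $d_i(j)\ge d_i(k)/b\ge1/(5b^2)$ for all $i\in I_k$. By Step 1, the edge is accepted.

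**Step 3: Every window in $I_k$ contains an entry point from $\mathcal N_k$.** For $l\notin\mathcal N_k$, put $a_l=b^2H_{kl}/16$. Lemma 3 gives $a_l\le1$, and $\sum_la_l\le b^2/8$. Let
$$U=\sum_{l\notin\mathcal N_k}a_l\mathbf 1\{t_l\in J_i\}.$$
If $J_i$ contains no entry point from $\mathcal N_k$, then (4) gives $d_i(k)\le32U/b^2$. In that case, $i\in I_k$ requires $U\ge b/160$.

Use $b^a\le1+ba$ for $a\in[0,1]$, expand the product, and apply (13). This gives
$$\mathbb E\,b^U\le\prod_l(1+bpa_l)\le e^{b/8}.$$
Hence $\Pr(U\ge b/160)\le e^{b/8}b^{-b/160}$, which decays faster than any power of $N$. A union bound over $i$ and $k$ proves the claim.

**Step 4: No false edge is accepted.** Suppose that the test for $k$ accepts some $j\notin\mathcal N_k$. By Steps 1 and 3, at least $s/4$ windows contain an entry point from $\mathcal N_k$ and satisfy $d_i(j)\ge1/(20b^2)$.

Discard the windows containing the entry point of a node of $\mathcal N_k$ within distance two of $j$. By Lemma 3, there are at most six. Every other $l\in\mathcal N_k$ has $g_l(j)\le64/b^3$, so these nodes contribute at most $64/b^2$ to $\sum_id_i(j)$. Discard also the at most $2560$ windows to which they contribute $1/(40b^2)$ or more.

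Windows whose indices have the same parity are disjoint. For large $N$, we thus retain $r=\lfloor s/10\rfloor$ disjoint windows. Each contains an entry point from $\mathcal N_k$ and, by (4), satisfies
$$Y_i:=80b^2\sum_{l\notin\mathcal N_k}H_{jl}\mathbf 1\{t_l\in J_i\}\ge1.$$

The probability of such a configuration is at most
$$\sum_{\substack{l_1<\dots<l_r\\ l_a\in\mathcal N_k}}\ \sum_{\substack{i_1,\dots,i_r\\ \text{disjoint windows}}}\mathbb E\prod_{a=1}^r\mathbf 1\{t_{l_a}\in J_{i_a}\}\,Y_{i_a}.$$
Expand the product of the $Y_{i_a}$. A term with a repeated node vanishes, because the windows are disjoint. Every remaining term involves $2r$ distinct nodes. By (13) and $\sum_lH_{jl}\le2$, the sum is at most
$$2^b(m+1)^rp^{2r}(160b^2)^r\le2^b\big(5120\mu^2/C_1\big)^r\le N^{-3},$$
for $C_1$ large enough. A union bound gives $\widehat{\mathcal E}\subseteq\mathcal E$.

**Step 5: Few edges are missed.** If $l$ is a later neighbor of $k$, then $g_l(k)\ge1/b$ by (4) and (5). By (14), the index of the window centered nearest to $t_l$ belongs to $I_k$.

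Suppose $k$ has at least $2s$ later neighbors but $|I_k|<s$. Then $2s$ of its neighbors enter within some $s$ windows. By (13), this has probability at most
$$2^b(m+1)^s(sp)^{2s}\le2^b\big(32\mu^2/C_1\big)^s\le N^{-3}.$$
We may assume that it happens for no $k$. By Step 2, every missed edge then has its later endpoint in the set $S$ of nodes with fewer than $2s$ later neighbors.

Counting each edge inside $S$ at its earlier endpoint, and using (G3), gives
$$4s|S|\ge\mathbf 1_S^\top A\mathbf 1_S\ge p_{\rm out}|S|(|S|-1)-O(\sqrt{\log N})\,|S|.$$
Thus $|S|\le C\theta N$ for large $N$. Here and below, $C$ does not depend on $\theta$. At most $b|S|\le C\theta|\mathcal E|$ edges are missed.

**Step 6: Communities.** Let $D_S=\operatorname{Diag}(\mathbf 1_S)$. Since $0\le A-\widehat A\le AD_S+D_SA$,
$$\|A-\widehat A\|\le2\|AD_S\|\le2p_{\rm in}\sqrt{N|S|}+O(\sqrt{\log N})\le C\sqrt\theta\log N.$$
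The top $K$ eigenvectors of $\mathbb EA$ span the community indicators, with gap $(\alpha_1-\alpha_2)\log N/K$. Apply Lemma 1 to $\mathbb EA$ and $\widehat A$, with $Z=0$ and $F^\star=0$. Together with (G3), it gives $F(\widehat{\mathcal C})\le C\theta$. By (1), a sufficiently small $\theta$ completes the proof. ∎

### D.3 Proof of Part (ii)

Condition on $q$, the communities and the method's internal randomness. For every graph, Theorem 1 shows that each $y_k$ is convex, $2$-Lipschitz and bounded by $4$ on $[-1,2]$. By Bronshtein's theorem [17], for $0<r\le1$ this class of functions has a uniform $r$-net of size at most $\exp(Cr^{-1/2})$, where $C$ is absolute.

Set
$$r=c^{-2/5}\log^{-4}N,\qquad M=c^{1/5}N\log^2N.$$
Taking products gives a family $\mathcal F$ of at most $e^{CM}$ vector-valued curves. For each graph $A$, some $f_A\in\mathcal F$ is within $r$ of its demand curve in every coordinate. The parameter $b$ takes at most $N$ values.

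Let $\mathbb P_A$ be the law of the experiment on $A$. Let $\mathbb Q_{b,f}$ be its law when the method is told $b$ and receives responses $f(z^\ell)+w^\ell$. Put $\Delta_\ell=y(z^\ell)-f_A(z^\ell)$. Under $\mathbb P_A$,
$$\log\frac{d\mathbb P_A}{d\mathbb Q_{b,f_A}}=\sum_\ell\frac{\|\Delta_\ell\|^2}{2\sigma^2}+\sum_\ell\frac{\langle\Delta_\ell,w^\ell\rangle}{\sigma^2}.$$
Since $NLr^2/\sigma^2\le M$, the first sum is at most $M/2$. The second is a martingale with variance at most $M$. By Chebyshev's inequality, the likelihood ratio exceeds $e^M$ with probability at most $4/M$.

Let $\mathcal B_A$ be the event that $|\widehat{\mathcal E}\cap\mathcal E|\ge\varepsilon\max\{E_0,|\widehat{\mathcal E}|\}$. Then
$$\mathbb P_A(\mathcal B_A)\le\frac4M+e^M\sum_{b',\,f\in\mathcal F}\mathbb Q_{b',f}(\mathcal B_A).\tag{15}$$

The law of $\widehat{\mathcal E}$ under a fixed $\mathbb Q_{b',f}$ does not depend on $A$. For a fixed output, put $u=\max\{E_0,|\widehat{\mathcal E}|\}$. By the binomial tail bound, the random graph contains at least $\varepsilon u$ of its pairs with probability at most
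$$(ep_{\rm in}/\varepsilon)^{\varepsilon u}\le\exp(-c'N\log^2N)$$
for large $N$, where $c'>0$ does not depend on $c$.

Averaging (15) over $A$ therefore gives the bound
$$\frac4M+N\exp\big((C+1)M-c'N\log^2N\big).$$
This tends to zero when $c$ is small enough. Since $|\mathcal E|\ge E_0$ with probability $1-o(1)$, part (ii) follows. ∎
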